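# On the Optimal Dimension-Free Linear Rate under Bregman Gradient Domination with Separable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient method keeps its linear rate when strong convexity is weakened to the gradient inequality that it implies. Bauschke, Bolte, Chen, Teboulle and Wang asked whether this remains true in a Bregman geometry, and obtained a linear rate under an additional control assumption. We determine the best dimension-free rate on the resulting nonconvex class. The result covers every Legendre kernel $\sum_j\phi(x_j)$ whose conjugate has an open domain, once the condition number $\kappa$ exceeds a threshold depending on $\phi$.

If the symmetry coefficient of $\phi$ is positive, reducing the gap by a factor $\delta$ takes of order $N_\phi(\kappa)\ln(1/\delta)$ queries, where $N_\phi$ is explicit and the constants depend only on that coefficient. The Bregman gradient method is then optimal among all randomized methods with a local oracle. If the coefficient vanishes, no such method has a dimension-free linear rate. For the Boltzmann–Shannon entropy this happens for every $\kappa>1$. The lower bounds persist under any pointwise inequality between the gradient and the gap that follows from relative strong convexity. We also prove that gradient domination implies Bregman growth with the sharp constant, for every Legendre kernel whose conjugate has an open domain.

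**Keywords:** Bregman distance, gradient dominated inequality, Polyak–Łojasiewicz inequality, symmetry coefficient, nonconvex minimization, oracle complexity, linear rate of convergence.

**AMS 2020 Mathematics Subject Classification:** Primary 90C26, 90C60; Secondary 65K05, 68Q25.

## 1 Introduction

Few results on the gradient method are used as often as Polyak's theorem [19]. A $\sigma$-strongly convex function with infimum $f_*$ satisfies
$$f(x)-f_*\le \frac1{2\sigma}\|\nabla f(x)\|^2,\tag{1.1}$$
a special case of the Łojasiewicz inequality [13]. When $\nabla f$ is $L$-Lipschitz, (1.1) alone yields the contraction factor $1-\sigma/L$. Convexity can thus be discarded at no cost to the method.

Smoothness and strong convexity can also be measured by the Bregman distance $D_h$ of a kernel $h$ [3, 14]. If $Lh-f$ and $f-\sigma h$ are convex, the Bregman gradient method (BG) satisfies
$$f(x_k)-f_*\le L(1-\sigma/L)^kD_h(x_*,x_0)\tag{1.2}$$
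for every kernel and in every dimension [21, Proposition 4.1]. The counterpart of (1.1) is
$$f(x)-f_*\le \sigma D_{h^*}\big(\nabla h(x)-\sigma^{-1}\nabla f(x),\nabla h(x)\big).\tag{1.3}$$

Bauschke, Bolte, Chen, Teboulle and Wang [2] introduced inequalities of this kind and asked whether they support a theory of linear convergence for nonconvex $f$. They met a difficulty that has no Euclidean analogue. Inequality (1.3) describes a step of size $1/\sigma$, whereas the method can only afford a step of size $1/L$. They therefore postulate a uniform control of the short step by the long one, their Assumption C, and point out that it is hard to verify. Later work derives other domination conditions with the help of the same control [17], returns to convex objectives [8], or obtains local rates for the entropy [7]. To our knowledge, the following question has remained open:

*For which kernels does a gradient inequality guarantee a linear rate, and what is the best rate that any algorithm can extract from it?*

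We answer it for dimension-free rates and separable kernels $h(x)=\sum_j\phi(x_j)$ with $\operatorname{dom}\phi^*$ open, when $\kappa=L/\sigma$ exceeds a threshold depending on $\phi$ (Theorem 4.3). The answer depends on the symmetry coefficient $\alpha(\phi)$ of [3].

- If $\alpha(\phi)>0$, the optimal rate is $\exp(-\Theta(k/N_\phi(\kappa)))$, and BG attains it. Here $N_\phi$ is the worst ratio between the decreases promised by the long and the short step. The comparison postulated in [2] is thus the true measure of complexity. For $\phi=|\cdot|^p/p$ with $1<p\le2$, it has order $\kappa^{1/(p-1)}$.
- If $\alpha(\phi)=0$, no algorithm with a fixed number of queries can guarantee a contraction factor below one in all dimensions. For the Boltzmann–Shannon entropy this holds for every $\kappa>1$, and halving the gap in $\mathbb R^n$ takes $n^{\Omega(1)}$ queries. At $\kappa=1$, one step suffices.

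These lower bounds cannot be avoided by choosing another inequality, because (1.3) is the strongest pointwise consequence of relative strong convexity (Proposition 3.1). On the other hand, the geometric part of the Euclidean theory needs neither symmetry nor separability. When $\operatorname{dom}h^*$ is open, (1.3) implies $f(x)-f_*\ge\sigma D_h(x,y)$ for some minimizer $y$ (Theorem 3.5).

The closest lower bound is that of Yue, Fang and Lin [22], who proved that $\kappa\ln(1/\delta)$ is optimal under (1.1) for deterministic first order methods. Other Euclidean exponents are treated in [15]. The Bregman lower bounds of [1, 10] concern sublinear rates for convex functions.

Our construction uses a randomly hidden chain, as in [6, 16]. Its geometrically decaying stages follow [22], and it masks large queries by a maximum, as in [9]. The new difficulty is that the kernel has neither rotational invariance nor bounded curvature, while (1.3) must hold at every point. Section 3 develops the tools, and Section 4 proves the complexity results.

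**Notation.** We follow [20] for convex analysis. The conjugate of $h$ is $h^*$, the cardinality of a set $P$ is $|P|$, and $s_+:=\max\{s,0\}$. The symbol $\asymp$ denotes equality up to positive constant factors.

## 2 Preliminaries, the Problem and the Oracle

### 2.1 Bregman Distances

Let $h:\mathbb R^n\to\left]-\infty,+\infty\right]$ be a *Legendre* function, that is, proper, lower semicontinuous (lsc), convex, essentially smooth, and strictly convex on $U:=\operatorname{int}\operatorname{dom}h$. Then $\nabla h$ is a homeomorphism from $U$ onto $\operatorname{int}\operatorname{dom}h^*$ with inverse $\nabla h^*$, and $\partial h$ is empty outside $U$ [20, Section 26]. We write $D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The following assumption is in force throughout.

**Assumption A** The kernel $h$ is Legendre and $\operatorname{dom}h^*$ is open.

This covers the powers $|\cdot|^p/p$ with $p>1$ and the Boltzmann–Shannon, Burg, Fermi–Dirac and Hellinger entropies. Being lsc, $h^*$ tends to $+\infty$ at the boundary of its domain. We use two properties, valid for every $x\in U$.

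(P1) For $q\in\mathbb R^n$, $D_{h^*}(q,\nabla h(x))=h^*(q)+h(x)-\langle q,x\rangle\in[0,+\infty]$. If $q\in\operatorname{dom}h^*$, this equals $D_h(x,\nabla h^*(q))$.

(P2) The sets $\{y\in U:D_h(x,y)\le r\}$ are compact.

Indeed, the sets in (P2) are the images under $\nabla h^*$ of sublevel sets of $h^*-\langle\cdot,x\rangle$, which are compact because $x\in U$ [20, Corollary 14.2.2].

**Definition 2.1 (symmetry coefficient [3])** Set
$$\alpha(h):=\inf\{D_h(x,y)/D_h(y,x):x,y\in U,\ x\ne y\}\in[0,1].$$

By (P1), $\alpha(h^*)=\alpha(h)$.

### 2.2 The Problem Class, the Algorithm and the Oracle

For $x\in U$, $g\in\mathbb R^n$ and $s>0$, the decrease promised by a step of size $1/s$ is
$$G_s(x,g):=-\inf_{u\in U}\{\langle g,u-x\rangle+sD_h(u,x)\}=sD_{h^*}(\nabla h(x)-g/s,\nabla h(x)).$$
It takes values in $[0,+\infty]$ and is nonincreasing in $s$. After dividing $f$ by $\sigma$, we may take $\sigma=1$ and $L=\kappa$.

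**Definition 2.2 (problem class)** For $\kappa\ge1$, let $\mathcal F_h(\kappa)$ be the set of differentiable $f:U\to\mathbb R$ with $f_*:=\inf_Uf>-\infty$ such that

(LC) $\kappa h-f$ is convex on $U$;

(GD) $f(x)-f_*\le G_1(x,\nabla f(x))$ for all $x\in U$.

Whenever its right-hand side is finite, (GD) is condition (GD2) of [2] with $\mu=1$. It holds if $f-h$ is convex, as one sees by minimizing both sides of $f(u)\ge f(x)+\langle\nabla f(x),u-x\rangle+D_h(u,x)$ over $u$.

**BG – Bregman Gradient Algorithm.** Given $x_0\in U$, iterate $x_{k+1}:=x_k^+$, where
$$x^+:=\nabla h^*\big(\nabla h(x)-\kappa^{-1}\nabla f(x)\big).$$

By (LC), $f(u)\le f(x)+\langle\nabla f(x),u-x\rangle+\kappa D_h(u,x)$ on $U$. Hence $G_\kappa(x,\nabla f(x))$ is finite, $x^+$ is well defined, and
$$G_\kappa(x,\nabla f(x))\le f(x)-f(x^+)\le f(x)-f_*.\tag{2.1}$$

A *$k$-query method* knows $h$, $\kappa$ and $x_0$. It adaptively selects $k$ points of $U$ and receives the germ of $f$ at each of them, hence the value and all existing derivatives. It then returns a point $\hat x\in U$. The method may be randomized, and its computations are free.

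**Definition 2.3 (minimax contraction)** Fix a kernel $\phi$ on $\mathbb R$ and $\kappa\ge1$, and let $h(x)=\sum_{j=1}^n\phi(x_j)$. Denote by $\mathcal E_{k,n}$ the infimum of the numbers $e$ for which some $k$-query method satisfies
$$\mathbb E[f(\hat x)-f_*]\le e\,(f(x_0)-f_*),\qquad\forall f\in\mathcal F_h(\kappa),\ \forall x_0\in U.$$
Set $\mathcal E_k:=\sup_n\mathcal E_{k,n}$.

Returning $x_0$ shows that $\mathcal E_k\le1$. Restarting a method from its own output, with fresh randomness, gives
$$\mathcal E_{lk,n}\le(\mathcal E_{k,n})^l,\qquad\forall l\ge1.\tag{2.2}$$

## 3 The Toolbox

Sections 3.1–3.3 apply to all kernels satisfying Assumption A. Separability enters in Section 3.4.

### 3.1 The Canonical Gradient Inequality

At any single point, a member of $\mathcal F_h(\kappa)$ looks like a relatively strongly convex function.

**Proposition 3.1** *Let $f\in\mathcal F_h(\kappa)$ and $x\in U$. There are $s\in[1,\kappa]$ and $y\in U$ such that $F:=f_*+sD_h(\cdot,y)$ satisfies $F(x)=f(x)$, $\nabla F(x)=\nabla f(x)$ and $\min F=f_*$.*

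*Proof.* Put $g:=\nabla f(x)$. By Assumption A, $s\mapsto G_s(x,g)$ is continuous from $[1,\kappa]$ to $[0,+\infty]$. By (GD) and (2.1), it equals $f(x)-f_*$ for some $s$. Take $y:=\nabla h^*(\nabla h(x)-g/s)$ and use (P1). ■

Consequently, any relation between $x$, $\nabla f(x)$ and $f(x)-f_*$ that holds whenever $f-h$ and $\kappa h-f$ are convex holds on all of $\mathcal F_h(\kappa)$.

### 3.2 Long Steps versus Short Steps

**Definition 3.2 (step modulus)** For $\kappa\ge1$, set
$$N_h(\kappa):=\sup\left\{\frac{D_{h^*}(p+\kappa q,p)}{\kappa D_{h^*}(p+q,p)}:\ p,\,p+q\in\operatorname{dom}h^*,\ q\neq0\right\}.$$

If $h(x)=\sum_j\phi(x_j)$, then termwise comparison gives $N_h=N_\phi$ and $\alpha(h)=\alpha(\phi)$. Estimates like (3.1) below are familiar from the engulfing property in Monge–Ampère theory [11].

**Lemma 3.3** *Let $\alpha:=\alpha(h)$ and $\Psi(r):=D_{h^*}(p+rq,p)$, where $p\in\operatorname{dom}h^*$ and $q\ne0$.*

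(i) *If $\alpha>0$, then $\operatorname{dom}h^*=\mathbb R^n$ and, for $r>0$ and $s\ge1$,*
$$(1+\alpha)\Psi(r)\le r\Psi'(r)\le(1+\alpha^{-1})\Psi(r),\qquad s^{1+\alpha}\le\frac{\Psi(sr)}{\Psi(r)}\le s^{1+1/\alpha}.\tag{3.1}$$
*In particular, $\kappa^\alpha\le N_h(\kappa)\le\kappa^{1/\alpha}$.*

(ii) *If $\alpha=0$, then $N_h(\kappa)=+\infty$ for all $\kappa>1$.*

*Proof.* While $p+rq\in\operatorname{dom}h^*$, we have $r\Psi'(r)=\Psi(r)+D_{h^*}(p,p+rq)$. If $\alpha>0$, this gives the first estimate in (3.1), and integration gives the second. Thus $\Psi$ cannot blow up at a finite $r$, and $\operatorname{dom}h^*=\mathbb R^n$.

For (ii), convexity yields $\Psi(\kappa)\ge(\kappa-1)\Psi'(1)\ge(\kappa-1)D_{h^*}(p,p+q)$. The ratio $D_{h^*}(p,p+q)/\Psi(1)$ is unbounded when $\alpha=0$. ■

**Remark 3.4** Suppose $\alpha>0$. By (3.1), Assumption C of [2] holds automatically, with $\theta(\lambda)=\alpha^2\lambda^{1+1/\alpha}$ for $\lambda\le1$. Moreover, (GD2) with a constant $\mu\le1$ implies (1.3) with $\sigma=\mu^{1/\alpha}$. So for these kernels, (1.3) and the conditions (GD1) and (GD2) of [2] are equivalent up to constants.

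### 3.3 Gradient Domination Implies Bregman Growth

In the Euclidean case, (1.1) implies quadratic growth [12, 18]. The usual proof bounds the length of a gradient curve and needs the triangle inequality. We adapt instead the infimal convolution argument of Bobkov, Gentil and Ledoux [4], using a Jensen gap of $h$ as the penalty.

**Theorem 3.5 (sharp growth)** *Let $f:U\to\mathbb R$ be differentiable and bounded below, and suppose that* (GD) *holds. Then for every $x\in U$ there is a minimizer $y\in U$ of $f$ such that*
$$D_h(x,y)\le f(x)-f_*.$$
*Equality holds for $f=D_h(\cdot,y)$.*

*Proof.* Assume $f_*=0$. For $\theta\in\left]0,1\right[$ and $z\in\operatorname{dom}h$, put $u:=(1-\theta)x+\theta z\in U$ and
$$\begin{aligned}\Phi(\theta,z)&:=f(u)+(1-\theta)h(x)+\theta h(z)-h(u)\\&\phantom{:}=f(u)+(1-\theta)D_h(x,u)+\theta D_h(z,u).\end{aligned}$$
Fix $\delta\in\left]0,1/2\right[$ and minimize $\Phi(\theta,z)/(1-\theta)-\delta\theta$ over $[\delta,1-\delta]\times\operatorname{dom}h$. Along a minimizing sequence, $D_h(x,u)$ is bounded. By (P2), $u$ stays in a compact subset of $U$, and so $z$ is bounded. Since $h$ is lsc, a minimizer $(\theta,z)$ exists.

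Optimality in $z$ gives $\nabla h(u)-\nabla f(u)\in\partial h(z)$. Hence $z\in U$ and $\nabla h(z)=\nabla h(u)-\nabla f(u)$. Condition (GD) at $u$ now reads $f(u)\le D_h(u,z)$, whence
$$\Phi(\theta,z)\le D_h(u,z)+(1-\theta)h(x)+\theta h(z)-h(u)=(1-\theta)D_h(x,z).$$
On the other hand,
$$\partial_\theta\Phi(\theta,z)=\langle\nabla f(u)-\nabla h(u),z-x\rangle+h(z)-h(x)=-D_h(x,z).$$
The derivative in $\theta$ of the minimized function is therefore at most $-\delta$. This forces $\theta=1-\delta$. Comparing with the competitor $(\delta,x)$, we obtain
$$\frac{f(u)}\delta+D_h(x,u)\le\frac{f(x)}{1-\delta}+\delta.$$
Let $\delta\downarrow0$. By (P2), the points $u$ have a cluster point $y\in U$. It satisfies $f(y)=0$ and $D_h(x,y)\le f(x)$. ■

### 3.4 Traps

From now on $h(x)=\sum_j\phi(x_j)$. A *frame* of $\phi$ is a function $s\mapsto D_\phi(s_0\pm s,s_0)$ with $s_0\in\operatorname{int}\operatorname{dom}\phi$. Its conjugate is $r\mapsto D_{\phi^*}(\phi'(s_0)\pm r,\phi'(s_0))$.

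Passing to a frame is an affine change of variable followed by the addition of an affine function. It leaves the problem unchanged, so we keep the letter $\phi$. In a frame, $\phi^*\ge0$, and $\xi:=(\phi^*)'$ is increasing with $\xi(0)=0$.

**Definition 3.6 (trap)** Let $\kappa>1$ and let $T\ge1$ be an integer. A *$T$-trap* consists of a frame and numbers $a,\eta>0$ and $\beta\in\left]0,1\right]$ with the following properties. Setting
$$A:=(1+2\beta)a,\qquad\Gamma:=\min\{(\kappa-1)\eta,\ (\kappa+1)a/2\},$$
we have $[-\eta,A]\subset\operatorname{dom}\phi^*$, and the numbers $d:=-\xi(-\eta)$ and $\ell:=\xi(a/2)$ satisfy
$$\text{(T1)}\quad32d\le\beta\ell,\qquad\qquad\text{(T2)}\quad\phi^*(\Gamma)\ge9T\kappa\,\phi^*(A).$$

Condition (T1) will allow one group of coordinates to activate the next. Condition (T2) says that one long step promises as much as about $T$ short ones.

**Lemma 3.7 (existence of traps)** *Let $\alpha:=\alpha(\phi)$.*

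(i) *If $\alpha>0$, there is $C_1=C_1(\alpha)$ such that every $\kappa\ge C_1^{1/\alpha}$ admits a $T$-trap with $T\ge N_\phi(\kappa)/(2C_1)$.*

(ii) *If $\alpha=0$, there is $\kappa_0$ such that every $\kappa\ge\kappa_0$ admits $T$-traps for all $T$.*

(iii) *If $\phi(s)=s\ln s-s$, every $\kappa>1$ admits $T$-traps for all $T$. One can take $\beta$ depending only on $\kappa$, any $a\ge C(\kappa)\ln(2T)$, and some $\eta\ge a/2$.*

*Proof.* (i) Put $s:=(33/\alpha)^{1/\alpha}$ and $C_1:=18(12s)^{1+1/\alpha}$. Choose a frame and $A>0$ with $\phi^*(\kappa A)\ge\frac12N_\phi(\kappa)\kappa\phi^*(A)$. Let $\beta:=1$, $a:=A/3$ and $\eta:=a/(2s)$.

Apply (3.1) to $\Psi(r):=D_{\phi^*}(r-\eta,-\eta)$, whose derivative is $\xi(r-\eta)+d$. We get
$$\ell+d\ge\Psi'(s\eta)\ge(1+\alpha)s^\alpha\Psi(\eta)/\eta\ge\alpha s^\alpha\Psi'(\eta)=33d,$$
which is (T1). Since $\kappa\ge2$, we have $\Gamma\ge\kappa A/(12s)$. By (3.1), $\phi^*(\Gamma)\ge(12s)^{-1-1/\alpha}\phi^*(\kappa A)$. Thus (T2) holds with $T:=\lfloor N_\phi(\kappa)/C_1\rfloor$. Finally, $N_\phi(\kappa)\ge\kappa^\alpha\ge C_1$ gives the stated bound on $T$.

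(ii) Suppose first that $\operatorname{dom}\phi^*\ne\mathbb R$. Take a frame in which this domain is bounded above. Let $\beta:=1$, choose $a$ with $3a\in\operatorname{dom}\phi^*$, and take $\eta$ small enough for (T1). For large $\kappa$ we have $\phi^*(\Gamma)=+\infty$, so (T2) holds for all $T$.

Now let $\operatorname{dom}\phi^*=\mathbb R$. Since $N_\phi(2)=+\infty$, there is a sequence of frames and numbers $r>0$ along which $\phi^*(2r)/\phi^*(r)\to\infty$. As $\phi^*(2r)\le2r\xi(2r)$ and $\phi^*(r)\ge\frac r2\xi(r/2)$, also $\xi(2r)/\xi(r/2)\to\infty$.

Call the increment of $\xi$ over an interval its *mass*. Cut $[0,2r]$ into 104 equal cells with masses $\mu_1,\dots,\mu_{104}$. The first 26 cells carry a vanishing fraction of the total mass. We claim that, along a subsequence, there is a row of $Q\le104$ consecutive cells, read in one of the two directions, whose renumbered masses satisfy
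$$\mu_1\le K\mu_2,\qquad\frac{\mu_1+\dots+\mu_{13}}{\mu_2+\dots+\mu_Q}\to0,\tag{3.2}$$
with a fixed integer $K$. If $\mu_{j+1}/\mu_j\not\to0$ for some $j\le14$, take the cells $j,\dots,104$. Otherwise $\mu_{j+1}/\mu_j\to0$ for all $j\le14$, and we take the cells $15,14,\dots,1$. This proves the claim.

Let $w$ be the length of a cell. Cut the first cell of the row into $32K$ equal pieces. One of them has mass at most $\mu_2/32$. Choose the frame, oriented along the row, in which this piece is $[-\eta,0]$, so that $\eta=w/(32K)$. Let $\beta:=1$ and $a:=4w$. The interval $[0,a/2]$ contains the second cell, which gives (T1). Moreover,
$$\phi^*(A)\le12w(\mu_1+\dots+\mu_{13}),\qquad\phi^*(105w)\ge w\,\xi(104w)\ge w(\mu_2+\dots+\mu_Q).$$
For $\kappa\ge\kappa_0:=1+3360K$ we have $\Gamma\ge105w$. By (3.2), for each $T$, condition (T2) holds far enough along the subsequence.

(iii) In the frame at $s_0=1$, we have $\phi^*(r)=e^r-1-r$. Take $\beta:=\min\{1,(\kappa-1)/8\}$ and $\eta:=\frac{(\kappa+1)a}{2(\kappa-1)}$. Then $d<1$ and $\ell=e^{a/2}-1$. Since $e^{-r}\phi^*(r)$ increases on $\mathbb R_+$,
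$$\phi^*(\Gamma)/\phi^*(A)\ge e^{\Gamma-A}\ge e^{(\kappa-1)a/4}.$$
Both conditions follow for $a\ge C(\kappa)\ln(2T)$. ■

### 3.5 The Hard Functions

Fix a $T$-trap and an integer $M\ge2$. Let
$$b_i:=2^{\lfloor(M-i)/T\rfloor}\quad(1\le i\le M),\qquad b_{M+1}:=0,\qquad b:=\sum_ib_i.$$
Each power of two occurs at most $T$ times, so
$$b_i+\dots+b_M\le2Tb_i.\tag{3.3}$$
Let $B_1,\dots,B_M\subset\{1,\dots,n\}$ be disjoint *blocks* with $|B_i|=b_i$, and let $B$ be their union.

**Two ramps.** Define convex nondecreasing $C^1$ functions by
$$\psi(s):=\begin{cases}0,&s\le d,\\(s-d)^2/(2d),&d\le s\le2d,\\s-3d/2,&s\ge2d,\end{cases}\qquad t(s):=\psi(s+3d).$$
Both are 1-Lipschitz, and $t(s)=s+3d/2$ for $s\ge-d$. For all $s$,
$$s_+\le t(s)\le\psi(s)+3d,\qquad st'(s)-t(s)\le0,\qquad s\psi'(s)-\psi(s)\le2d.\tag{3.4}$$

**A smoothed maximum.** Put $R:=\beta\ell/(4d)\ge8$. Define $\chi$ by
$$\chi'(r)=0\ \ (r\le7),\qquad\chi'(r)=\frac{\ln(r/7)}{\ln(R/7)}\ \ (7\le r\le R),\qquad\chi(r)=r\ \ (r\ge R).$$
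The perspective $S(u,v):=v\chi(u/v)$, defined for $v>0$, is convex, $C^1$ and positively homogeneous. Its partial derivatives satisfy $0\le S_u\le1$ and $0\le S_v\le R$. If $u\le7v$, then $S=\chi(0)v$. If $u\ge Rv$, then $S_u=1$ and $S_v=0$.

**A small parameter.** The function $\zeta(s):=\phi^*(\phi'(s))$ is increasing for $s\ge0$, and it is unbounded there by Assumption A. Put $Z:=6\kappa b\phi^*(A)/(\kappa-1)$ and define $X>0$ by $\zeta(X)=Z$. Then $X>\xi(A)>d$. Choose $\varepsilon>0$ so small that $\rho:=abR\varepsilon$ satisfies
$$\rho\le\min\{1,\beta a\},\qquad2\kappa\big(\phi^*(\rho)+2d\rho\big)\le(\kappa-1)\zeta(d),\qquad2\varepsilon XZ\le d\,\zeta(d).\tag{3.5}$$
This choice depends neither on $n$ nor on the positions of the blocks.

**The objective.** Set
$$y_i(x):=\frac1{b_i}\sum_{j\in B_i}t(x_j),\qquad u_i:=\beta y_{i-1}+y_i,\qquad v(x):=d+\varepsilon\sum_{j=1}^n\psi(x_j),$$
$$W:=a\Big(b_1y_1+\sum_{i=2}^Mb_iS(u_i,v)\Big),\qquad f:=\kappa(h-W).\tag{3.6}$$
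Once block $i-1$ has moved up, the $i$-th term pulls block $i$ up as well. Moving many coordinates at once raises the threshold $v$ and reveals nothing.

Finally, let $q_j:=a(1+\beta b_{i+1}/b_i)$ for $j\in B_i$, let $q_j:=0$ for $j\notin B$, and put
$$\gamma:=\min\big\{D_\phi(\ell,\xi(a)),\ \phi(d),\ D_\phi(\xi(A),\xi((1+\beta)a))\big\}>0.$$

**Lemma 3.8** *The function $f$ belongs to $\mathcal F_h(\kappa)$, and its unique minimizer is $x_*:=\nabla h^*(q)$. Moreover, $f(x)-f_*\ge\gamma$ whenever $x\in U$ satisfies $y_M(x)\le3v(x)$.*

*Proof.* The function $S$ is convex and nondecreasing in both variables. Hence $W$ is convex and $C^1$ on $\mathbb R^n$, and (LC) holds.

*Step 1: reformulation of* (GD). Fix $x\in U$. Put $\lambda_1:=1$, $\lambda_{M+1}:=0$, $\lambda_i:=S_u(u_i,v)$ for $2\le i\le M$, and $m:=a\sum_{i\ge2}b_iS_v(u_i,v)$. Let
$$\pi_j:=a(\lambda_i+\beta\lambda_{i+1}b_{i+1}/b_i)\in[0,q_j]\quad(j\in B_i),\qquad\pi_j:=0\quad(j\notin B).$$
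The chain rule and Euler's identity for $S$ give
$$\bar p_j:=\partial_jW(x)=\pi_jt'(x_j)+m\varepsilon\psi'(x_j),\qquad W(x)=\sum_j\pi_jt(x_j)+mv.\tag{3.7}$$
Since $m\varepsilon\le\rho$, we have $0\le\bar p_j\le A$ for all $j$, and $\bar p_j\le\rho$ for $j\notin B$.

Let $p:=\nabla h(x)$ and $\hat p:=p-\nabla f(x)=\kappa\bar p-(\kappa-1)p$. Define
$$J_j:=\phi^*(\hat p_j)+(\kappa-1)\phi^*(p_j)-\kappa\phi^*(\bar p_j),\qquad J:=\sum_jJ_j,$$
$$c:=\langle\bar p,x\rangle-W(x)-h^*(\bar p),\qquad c_*:=-\tfrac32d\sum_jq_j-h^*(q).$$
By convexity, $J_j\in[0,+\infty]$. By (P1) and the identity $h^*(p)=\langle p,x\rangle-h(x)$,
$$G_1(x,\nabla f(x))-f(x)=J-\kappa c.\tag{3.8}$$
We shall prove that
$$J\ge\kappa(c-c_*),\qquad\text{and}\qquad J=0\ \Rightarrow\ \bar p=q,\ c=c_*.\tag{3.9}$$

From (3.7),
$$\begin{aligned}c-c_*={}&\sum_j\Big[\pi_j\big(x_jt'(x_j)-t(x_j)\big)+\tfrac32dq_j+\phi^*(q_j)-\phi^*(\bar p_j)\Big]\\&+m\Big(\varepsilon\sum_j\big(x_j\psi'(x_j)-\psi(x_j)\big)-d\Big).\end{aligned}$$
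Call $j\in B$ *settled* if $\pi_j=q_j$ and $x_j\ge-d$. The square bracket is nonpositive if $j$ is settled or $j\notin B$. Otherwise it is at most $3da+\phi^*(A)\le2\phi^*(A)$, because $3da\le a\ell/2\le\phi^*(a)$. Let $\nu$ be the number of unsettled indices in $B$, and let $P:=\{j:x_j>d\}$. By (3.4),
$$c-c_*\le2\nu\phi^*(A)+md\,(2\varepsilon|P|-1).\tag{3.10}$$

*Step 2: the case $\sum_{j\in P}\zeta(x_j)>Z$.* By (3.10), $\kappa(c-c_*)$ is at most the positive number $H:=2\kappa b\phi^*(A)+2\kappa d\rho|P|$. Keeping in $J$ only the indices of $P$ and using (3.5), we obtain
$$\begin{aligned}J-H&\ge\sum_{j\in P}\big[(\kappa-1)\zeta(x_j)-\kappa\phi^*(\rho)-2\kappa d\rho\big]-3\kappa b\phi^*(A)\\&>\tfrac12(\kappa-1)Z-3\kappa b\phi^*(A)=0.\end{aligned}$$
Thus $J>H>0$, and (3.9) holds.

*Step 3: the case $\sum_{j\in P}\zeta(x_j)\le Z$.* Here $|P|\le Z/\zeta(d)$ and every $x_j\le X$. By (3.5), $2\varepsilon X|P|\le d$. Hence $v\le2d$, and the last term in (3.10) is nonpositive.

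Let $i$ be the first index with $y_i<\ell/2$. If there is none, put $i:=M+1$ and $B_{M+1}:=\emptyset$. For $2\le l\le\min\{i,M\}$ we have $u_l\ge\beta\ell/2=2Rd\ge Rv$, so $\lambda_l=1$. Therefore $\pi_j=q_j$ on $B_1\cup\dots\cup B_{i-1}$, and $\pi_j\ge a$ on $B_i$. Consider
$$\Lambda:=\{j\in B_1\cup\dots\cup B_{i-1}:x_j<-d\}\cup\{j\in B_i:x_j<\ell\}.$$
If $i\le M$, then $t(s)\ge s_+$ and $y_i<\ell/2$ imply $|\Lambda\cap B_i|\ge b_i/2$. In all cases, (3.3) gives
$$\nu\le|\Lambda\setminus B_i|+2Tb_i\le4T|\Lambda|.$$

Let $j\in\Lambda$. If $x_j<-d$, then $p_j<-\eta$ and $\bar p_j\ge0$, so $\hat p_j\ge(\kappa-1)\eta$. Otherwise $j\in B_i$, $p_j<a/2$ and $\bar p_j\ge a$, so $\hat p_j\ge(\kappa+1)a/2$. In both cases $\hat p_j\ge\Gamma$, and (T2) yields $J_j\ge8T\kappa\phi^*(A)$. Consequently,
$$J\ge8T\kappa\phi^*(A)|\Lambda|\ge2\kappa\nu\phi^*(A)\ge\kappa(c-c_*).$$
If $J=0$, then $\Lambda=\emptyset$. In that case $i=M+1$, all indices of $B$ are settled, and $m=0$. This gives $\bar p=q$ and $c=c_*$, and completes the proof of (3.9).

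*Step 4: the minimizer.* Since $0\le\partial_jW\le A$ on $\mathbb R^n$, we have $W(x)\le W(0)+A\sum_j(x_j)_+$. As $0$ and $A$ are interior to $\operatorname{dom}\phi^*$, the lsc function $h-W$ is coercive and has a minimizer.

Any minimizer satisfies $\nabla W(x)\in\partial h(x)$. It thus lies in $U$ and has $p=\bar p=\hat p$, so $J=0$. By (3.9) it equals $x_*$, and (3.8) gives $f_*=\kappa c_*$. Now (3.8) and (3.9) yield (GD) at every point of $U$.

*Step 5: the gap.* By Theorem 3.5,
$$f(x)-f_*\ge\sum_jD_\phi(x_j,\xi(q_j)).$$
Suppose $y_M\le3v$. If $v\le2d$, the single index $j$ of $B_M$ has $x_j\le6d\le\ell$ and $q_j=a$. If $v>2d$, then Step 3 shows that $\sum_{j\in P}\zeta(x_j)>Z>b\phi^*(A)$. So either $x_j>d$ for some $j\notin B$, or $x_j>\xi(A)$ for some $j\in B$. In each case, one term of the sum is at least $\gamma$. ■

## 4 The Optimal Linear Rate

The upper bound is Polyak's argument, with the step modulus in place of Assumption C of [2].

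**Lemma 4.1 (upper bound)** *Let $h$ be any kernel, separable or not, with $\alpha(h)>0$. For $f\in\mathcal F_h(\kappa)$, BG satisfies*
$$f(x_k)-f_*\le\big(1-1/N_h(\kappa)\big)^k(f(x_0)-f_*).$$

*Proof.* By (GD), Definition 3.2 and (2.1),
$$f(x)-f_*\le G_1(x,\nabla f(x))\le N_h(\kappa)G_\kappa(x,\nabla f(x))\le N_h(\kappa)\big(f(x)-f(x^+)\big).$$
Rearrange and iterate. ■

For the lower bound, we place the blocks at random.

**Lemma 4.2 (lower bound)** *Suppose that a $T$-trap exists, and put*
$$c_0:=\frac{\gamma}{4T\big(\kappa\phi^*(A)+\phi(\xi(A))\big)}.$$
*Let $k\ge1$, $M:=k+1$, $n\ge b+M^2/\varepsilon$ and $x_0:=0$. For every $k$-query method, there is a function of the form* (3.6) *such that*
$$\mathbb E[f(\hat x)-f_*]\ge c_0\,2^{-k/T}\big(f(x_0)-f_*+D_h(x_*,x_0)\big).\tag{4.1}$$
*Consequently, $\mathcal E_k\ge2^{-k/T}$.*

*Proof.* Fix the random seed of the method. Draw $(B_1,\dots,B_M)$ uniformly among the families of disjoint sets of the prescribed sizes. Let $f_l$ be obtained from $f$ by replacing $S(u_i,v)$ with $\chi(0)v$ for all $i>l$. It depends only on $B_1,\dots,B_l$.

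Simulate the method, answering its $l$-th query with the germ of $f_l$. Its choices may be defined arbitrarily on inconsistent answers. Let $z^1,\dots,z^k$ be the queries and $z^M$ the output. Then $z^l$ depends only on $B_1,\dots,B_{l-1}$.

Given these blocks, each $B_i$ with $i\ge l$ is a uniform subset of the remaining indices, of which there are at least $n-b$. Hence the conditional expectation of $b_i^{-1}\sum_{j\in B_i}\psi(z^l_j)$ is at most $(n-b)^{-1}\sum_j\psi(z^l_j)$. By Markov's inequality and (3.4), the inequality
$$y_i(z^l)\le3d+3\varepsilon\sum_j\psi(z_j^l)=3v(z^l)\tag{4.2}$$
fails with probability at most $1/(3\varepsilon(n-b))$. So with probability at least $1/2$, it holds for all $1\le l\le i\le M$.

On this event, $u_i(z^l)\le6v(z^l)<7v(z^l)$ for $i>l$. Therefore $f=f_l$ near $z^l$, and the simulation is the true run of the method on $f$. By (4.2) with $l=i=M$ and Lemma 3.8, the output has gap at least $\gamma$. Averaging over the seed, we find a choice of blocks with $\mathbb E[f(\hat x)-f_*]\ge\gamma/2$.

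By (LC), $f(0)-f_*\le\kappa D_h(0,x_*)=\kappa h^*(q)\le\kappa b\phi^*(A)$. Also, $D_h(x_*,0)=h(x_*)\le b\phi(\xi(A))$. Since $b\le2T\,2^{k/T}$ by (3.3), we obtain (4.1).

The constant $c_0$ does not depend on $k$. By (2.2), $(\mathcal E_k)^l\ge\mathcal E_{lk}\ge c_02^{-lk/T}$ for all $l$. Take $l$-th roots and let $l\to\infty$. ■

The main result now follows.

**Theorem 4.3** *Let $\phi$ be a Legendre function on $\mathbb R$ with $\operatorname{dom}\phi^*$ open.*

(i) *If $\alpha(\phi)>0$, there is $C$, depending only on $\alpha(\phi)$, such that for all $\kappa\ge C$ and $k\ge1$,*
$$\exp\Big(-\frac{Ck}{N_\phi(\kappa)}\Big)\le\mathcal E_k\le\exp\Big(-\frac k{N_\phi(\kappa)}\Big).$$
*BG achieves the upper bound.*

(ii) *If $\alpha(\phi)=0$, there is $\kappa_0=\kappa_0(\phi)$ such that for all $\kappa\ge\kappa_0$,*
$$\mathcal E_k=1,\qquad\forall k\ge1.$$
*Moreover, for such $\kappa$ there are no constants $C<\infty$ and $r\in\left]0,1\right[$, independent of $k$ and $n$, for which $k$-query methods can guarantee*
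$$\mathbb E[f(\hat x)-f_*]\le Cr^k\big(f(x_0)-f_*+D_h(x_*,x_0)\big)$$
*for all $x_0\in U$ and all $f\in\mathcal F_h(\kappa)$ with a unique minimizer $x_*$.*

(iii) *For the Boltzmann–Shannon entropy, the conclusions of* (ii) *hold for every $\kappa>1$.*

*Proof.* For (i), combine Lemmas 3.7(i), 4.1 and 4.2, with $C:=\max\{2C_1,C_1^{1/\alpha}\}$. In cases (ii) and (iii), Lemma 3.7 provides $T$-traps for every $T$. Letting $T\to\infty$ in Lemma 4.2 gives $\mathcal E_k=1$. For the second claim, choose $T$ with $2^{-1/T}>r$ and let $k\to\infty$ in (4.1). ■

**Remark 4.4** (a) By Proposition 3.1, the lower bounds remain valid if (GD) is replaced by any relation between $x$, $\nabla f(x)$ and $f(x)-f_*$ that follows from the convexity of $f-h$ and $\kappa h-f$. In cases (ii) and (iii), no such relation can reproduce (1.2), whatever dimension-free constants are allowed.

(b) The lower bounds use large dimensions. They do not exclude rates that depend on $n$ or on the individual function. When $\alpha(\phi)=0$, they also do not cover condition (GD1) of [2], which need not follow from relative strong convexity. For the entropy, (GD1) already fails for $f=h$.

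(c) Suppose $f\in\mathcal F_h(\kappa)$ is convex and $\alpha(h)>0$. Then BG satisfies $f(x_k)-f(y)\le\kappa D_h(y,x_0)/k$ for all $y\in U$ [14, Theorem 3.1]. By Theorem 3.5, $\lceil2\kappa/\alpha(h)\rceil$ steps halve the gap. The larger powers of $\kappa$ found below are therefore caused by nonconvexity.

**Corollary 4.5** (i) *Let $\phi=|\cdot|^p/p$ with $p>1$, let $\kappa$ be large enough in terms of $p$, and let $0<\delta\le1/2$. The least $k$ with $\mathcal E_k\le\delta$ satisfies*
$$k\asymp\kappa^{\max\{1,\,1/(p-1)\}}\ln(1/\delta),$$
*with constants depending only on $p$.*

(ii) *For the Boltzmann–Shannon entropy and every $\kappa>1$, there is $C=C(\kappa)$ such that $\mathcal E_{k,n}>1/2$ whenever $k\ge1$ and $n\ge(2k)^C$.*

*Proof.* (i) Let $p':=p/(p-1)$. By Taylor's formula and homogeneity,
$$D_{\phi^*}(r+q,r)=(p'-1)q^2\int_0^1(1-\theta)|r+\theta q|^{p'-2}\,d\theta\asymp(|r|+|q|)^{p'-2}q^2.$$
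Hence $\alpha(\phi)>0$ and $N_\phi(\kappa)\asymp\kappa\max\{1,\kappa^{p'-2}\}$. Apply Theorem 4.3(i).

(ii) Take $T:=2k$ and the trap of Lemma 3.7(iii), with $a$ a sufficiently large multiple of $\ln(2T)$. Implied constants below depend only on $\kappa$. We have $1/2\le d<1$, the constant $\gamma$ is bounded below, and $R$, $\phi^*(A)$ and $\phi(\xi(A))$ are at most $T^{O(1)}$. So there is an integer $l=O(\ln T)$ with $c_0>2^{-l/2}$.

Apply Lemma 4.2 with $lk$ queries. Then $b\le2T\,2^{l/2}$ and $Z$ are at most $T^{O(1)}$. So is $X$, because $\zeta(s)=s-\ln(1+s)$. Thus (3.5) can be met with $1/\varepsilon\le T^{O(1)}$. For all $n$ beyond a threshold of size $T^{O(1)}$, (2.2) and (4.1) give
$$(\mathcal E_{k,n})^l\ge\mathcal E_{lk,n}\ge c_02^{-l/2}>2^{-l}.\qquad■$$

Condition (LC) bounds the curvature of $f$ only from above, while a two-sided bound is often assumed [5]. For the main examples, the lower bounds survive this restriction. The case $p=2$ recovers the order found in [22], for randomized methods and any local oracle.

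**Proposition 4.6 (two-sided smoothness)** *Let $\phi$ be the Boltzmann–Shannon entropy, or $|\cdot|^p/p$ with $1<p\le2$. There is $C_2=C_2(\phi)$ such that the lower bounds of Theorem 4.3 and Corollary 4.5 hold, with adjusted constants, on the subclass of $\mathcal F_h(\kappa)$ for which $f+C_2\kappa h$ is convex.*

*Proof.* It suffices to find traps for which $C_2h-W$ is convex, since (2.2) also holds on the subclass. The gradient of $W$ is locally Lipschitz. Denote by dots the derivatives along a line with direction $z$, and put $r_i:=u_i/v$. Almost everywhere on the line,
$$\ddot W=\sum_j\big(\pi_jt''(x_j)+m\varepsilon\psi''(x_j)\big)z_j^2+a\sum_{i\ge2}b_i\,\chi''(r_i)\frac{(\dot u_i-r_i\dot v)^2}v.$$
With the convention $0/0=0$, the definition of $\chi$ gives
$$\chi''(r_i)\frac{(\dot u_i-r_i\dot v)^2}v\le\frac2{\ln(R/7)}\Big(\frac{\dot u_i^2}{u_i}+R\frac{\dot v^2}v\Big).$$
Applying the Cauchy–Schwarz inequality to $\dot u_i$ and $\dot v$, we obtain $\ddot W\le\sum_j\omega(x_j)z_j^2$, where
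$$\omega:=2at''+\rho\psi''+\frac1{\ln(R/7)}\Big(4a\frac{t'^2}t+2\rho\frac{\psi'^2}\psi\Big).$$
Each of $t''$, $\psi''$, $t'^2/t$ and $\psi'^2/\psi$ is at most $6/(d+|s|)$, and $\rho\le1$. It remains to check that $\omega\le C_2\phi''$.

For the entropy, use Lemma 3.7(iii) with $a$ so large that $d\ge1/2$ and $\ln(R/7)\ge a/4\ge1$. In this frame $\phi''(s)=1/(1+s)$, so $6/(d+|s|)\le12\phi''(s)$. Furthermore, $t''\le2$, and $t''$ vanishes unless $s\le-d$, where $\phi''\ge e^\eta\ge a$. Hence $\omega\le(4+12+192+24)\phi''$.

For the power kernel, take the frame at $0$, with $a=\beta=1$ and $\eta:=32^{1-p}/2$. Then (T1) holds with equality. For large $\kappa$, (T2) holds with
$$T:=\Big\lfloor\frac{((\kappa-1)\eta/3)^{p'}}{9\kappa}\Big\rfloor\asymp\kappa^{1/(p-1)}.$$
Here $d$ and $R$ do not depend on $\kappa$. So $\omega(s)\le C(p)/(1+|s|)$, which is at most a constant multiple of $\phi''(s)=(p-1)|s|^{p-2}$. ■

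## References

[1] J.M. Aguirre and D.M. Ostrovskii, Entropy-smooth convex optimization cannot be accelerated, arXiv:2607.27476.

[2] H.H. Bauschke, J. Bolte, J. Chen, M. Teboulle, and X. Wang, On linear convergence of non-Euclidean gradient methods without strong convexity and Lipschitz gradient continuity, *J. Optim. Theory Appl.*, 182 (2019), pp. 1068–1087. Labels refer to the preprint of October 17, 2018.

[3] H.H. Bauschke, J. Bolte, and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.*, 42 (2017), pp. 330–348.

[4] S.G. Bobkov, I. Gentil, and M. Ledoux, Hypercontractivity of Hamilton–Jacobi equations, *J. Math. Pures Appl.*, 80 (2001), pp. 669–696.

[5] J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd, First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems, *SIAM J. Optim.*, 28 (2018), pp. 2131–2151.

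[6] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, 184 (2020), pp. 71–120.

[7] H. Chen and A.M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035.

[8] J. Chirinos-Rodríguez, C. Daniele, C. Févotte, and E. Soubies, On the linear convergence of Bregman proximal gradient methods with applications to Kullback–Leibler regression, arXiv:2607.05539.

[9] J. Diakonikolas and C. Guzmán, Lower bounds for parallel and randomized convex optimization, *J. Mach. Learn. Res.*, 21 (2020), no. 5.

[10] R.-A. Dragomir, A.B. Taylor, A. d'Aspremont, and J. Bolte, Optimal complexity and certification of Bregman first-order methods, *Math. Program.*, 194 (2022), pp. 41–83.

[11] L. Forzani and D. Maldonado, Properties of the solutions to the Monge–Ampère equation, *Nonlinear Anal.*, 57 (2004), pp. 815–829.

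[12] H. Karimi, J. Nutini, and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition, *ECML PKDD*, Springer, (2016), pp. 795–811.

[13] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, *Les Équations aux Dérivées Partielles*, CNRS, Paris, (1963), pp. 87–89.

[14] H. Lu, R.M. Freund, and Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, *SIAM J. Optim.*, 28 (2018), pp. 333–354.

[15] S. Masiha, N. Kiyavash, and P. Thiran, Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions, arXiv:2606.28278.

[16] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] K. Oikonomidis, E. Laude, and P. Patrinos, Forward-backward splitting under the light of generalized convexity, arXiv:2503.18098.

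[18] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *J. Funct. Anal.*, 173 (2000), pp. 361–400.

[19] B.T. Polyak, Gradient methods for minimizing functionals (in Russian), *Zh. Vychisl. Mat. Mat. Fiz.*, 3 (1963), pp. 643–653.

[20] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[21] M. Teboulle, A simplified view of first order methods for optimization, *Math. Program.*, Ser. B, 170 (2018), pp. 67–96.

[22] P. Yue, C. Fang, and Z. Lin, On the lower bound of minimizing Polyak–Łojasiewicz functions, *Conference on Learning Theory*, (2023); arXiv:2212.13551.
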